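# Mesh-independent complexity of box-constrained monotone variational inequalities involving non-Lipschitz and Lipschitz operators, with applications to optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities over the box $|x(t)|\le1$ when the operator is monotone on $L^\infty(0,1)$ and has a concave modulus of continuity $\omega$ from $L^p$ to $L^{p'}$. The error is measured by the dual gap. For $p=\infty$, the weakest of these assumptions, a self-adaptive single projection method has error $O(\omega(1/\log N))$ after $N$ evaluations. No deterministic method can guarantee an error below a constant times $\omega(1/\log^2N)$. If the evaluations carry $L^1$ errors of order $\omega(1/\log N)$, the upper bound is sharp. For $2\le p<\infty$, the optimal error is $N^{-1/p}\omega(N^{-1/p})$ up to logarithmic factors. In the Lipschitz case with $p=\infty$, accuracy $\varepsilon$ thus costs between $\exp(c/\sqrt\varepsilon)$ and $\exp(C/\varepsilon)$ exact evaluations, whereas convex minimization costs $O(1/\varepsilon)$.

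**Keywords.** Variational inequality; Optimal control problem; Oracle complexity; Self-adaptive step size; Volterra operator.

**Mathematics Subject Classification.** 47J20; 47H05; 65K15; 68Q25; 90C60.

## 1. Introduction

Write $L^p=L^p(0,1)$ and $\langle g,x\rangle=\int_0^1gx\,\mathrm dt$. This paper concerns the number of operator evaluations needed to solve the problem

$$\text{find }x^*\in V\text{ such that }\langle Mx^*,u-x^*\rangle\ge0,\quad\forall u\in V,\tag{VIP}$$

where $V=\{x\in L^\infty:|x|\le1\text{ a.e.}\}$ and $M:L^\infty\to L^1$ is monotone. We measure the error of $x\in V$ by the dual gap

$$\operatorname{Gap}(x)=\sup_{u\in V}\langle Mu,x-u\rangle .$$

Tan, Li and Qin [1] proved strong convergence of four self-adaptive projection methods for pseudomonotone problems in Hilbert spaces. Two of the methods treat uniformly continuous operators by a line search, and two treat Lipschitz operators without one. They applied these methods to discretized control problems whose feasible set is a box. This raises the question of how much continuity a method needs in order to have a rate that does not depend on the mesh. A box does not single out the $L^2$ norm, so we consider the whole scale

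$$\|Mx-My\|_{p'}\le\omega(\|x-y\|_p),\qquad 2\le p\le\infty,\quad \tfrac1p+\tfrac1{p'}=1.\tag{1.1}$$

The condition weakens as $p$ grows. For $p=\infty$ it uses only the norm whose unit ball is $V$.

The case $p=2$ is well understood. For Lipschitz operators the optimal rate is $1/N$ [2, 3], and recent methods without line search adapt to unknown Hölder moduli [4]. Convex minimization is also understood. Its optimal Lipschitz rate on $\ell_p$ balls is $N^{-1-2/p}$, and the $O(1/N)$ rate of the conditional gradient method [5] is optimal for $p=\infty$ up to a logarithm [6].

Much less is known for monotone operators with $p>2$. For $p=\infty$, the Euclidean bounds deteriorate by a factor equal to the number of mesh cells. Sherman [7] avoided this loss for explicitly given bilinear problems. Coordinatewise adaptive methods have been analyzed under coordinatewise smoothness [8], and the convergence of conditional gradients for monotone problems is studied in [9]. The recent lower bound for monotone operators in [10] concerns affine maps on an $\ell_1$ ball with a Euclidean Lipschitz constant. For general Lipschitz monotone operators with $p=\infty$, we know of no dimension-free upper bound and no superpolynomial lower bound.

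We prove the following for operators that are monotone and satisfy (1.1) on all of $L^\infty$, with $\omega$ concave.

1. For $p=\infty$, one evaluation and one projection per iteration give the error $O(\omega(1/\log N))$. The method needs neither $\omega$ nor a line search.
2. For $p=\infty$, every deterministic method has worst-case error at least $c\,\omega(1/\log^2N)$. With evaluation errors of order $\omega(1/\log N)$, the optimal error has exactly that order.
3. For $2\le p<\infty$, the optimal error is $N^{-1/p}\omega(N^{-1/p})$, up to a factor $O_p(\log^3N)$.

The upper bound in (1) rests on a nonlinear substitute for Grothendieck's inequality. The lower bounds rest on a nonlinear Volterra operator, related to the one in [1, Example 4.4]. They apply a fortiori to pseudomonotone problems, while the upper bounds use monotonicity.

Section 2 fixes the model and gives two lemmas. Section 3 contains the algorithm and all the bounds. Section 4 discusses control problems, and Section 5 lists what remains open.

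## 2. Preliminaries

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. Every uniformly continuous map between normed spaces admits one. Concavity gives

$$\omega(as)\le\max\{1,a\}\,\omega(s),\qquad a,s\ge0.\tag{2.1}$$

Let $\mathscr M_p(\omega)$ be the class of maps $M:L^\infty\to L^1$ that satisfy the following conditions.

(C1) $\langle Mx-My,x-y\rangle\ge0$ for all $x,y\in L^\infty$.

(C2) Inequality (1.1) holds for all $x,y\in L^\infty$.

For such maps $\operatorname{Gap}\ge0$ on $V$. By Minty's lemma, it vanishes exactly at the solutions of (VIP).

A *deterministic method with $N$ evaluations* chooses $x_1,\dots,x_N\in L^\infty$ and an output $x_{N+1}\in V$. Each point may depend in any way on the earlier answers. The answer at $x_k$ is a function $g_k$ with $\|g_k-Mx_k\|_1\le\delta$, and $\delta=0$ means exact evaluations. Projections and all other computations are free. We set

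$$E_N^p(\omega,\delta)=\inf_{\text{methods}}\ \sup_{M\in\mathscr M_p(\omega),\ \text{answers}}\operatorname{Gap}(x_{N+1}).$$

The letters $c,C$ denote positive absolute constants, and subscripts indicate any further dependence.

**Lemma 2.1** (Hobby and Rice [11]). *Given finitely many integrable functions on a bounded interval, there is a piecewise constant function with values $\pm1$ that is orthogonal to all of them.*

**Lemma 2.2.** *Let $a_1,\dots,a_N\ge0$, let $m\ge2$ with $m^2\le N$, and let $k_1,\dots,k_m$ be independent and uniform in $\{1,\dots,N\}$. Then*

$$\frac1N\Big(\sum_ka_k^2\Big)^{1/2}\le\frac9m\,\mathbb E\max_ia_{k_i}.$$

*Proof.* Order the numbers decreasingly. Put $n=\lfloor N/m\rfloor\ge\sqrt N/2$ and $A=a_1+\dots+a_n$. Since $a_k\le A/n$ for $k>n$, we have $(\sum a_k^2)^{1/2}\le A+\sqrt N A/n\le3A$.

Fix $k\le n$. The probability that one sampled index equals $k$ and all the others exceed $n$ is

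$$\frac mN\Big(1-\frac nN\Big)^{m-1}\ge\frac m{\mathrm eN}.$$

These events are disjoint, so $\mathbb E\max_ia_{k_i}\ge mA/(\mathrm eN)$. Finally, $3\mathrm e\le9$. □

## 3. Main results

### 3.1. Self-adaptive single projection algorithm

In the following scheme the step size is a function of $t$. All operations are pointwise, and $P_V$ is truncation to $[-1,1]$.

---

**Algorithm 3.1** Single projection algorithm with pointwise self-adaptive step sizes

**Initialization:** Evaluate $M$ at $0$ to get $g_0$. Set $x_1=-\operatorname{sign}g_0$ and $S_0=0$.

**Iterative Steps:** For $k\ge1$:

**Step 1.** Evaluate $M$ at $x_k$ to get $g_k$.

**Step 2.** Set $S_k=\big(S_{k-1}^2+(g_k-g_0)^2\big)^{1/2}$. Set $\chi_k=1/S_k$ where $S_k>0$, and $\chi_k=0$ elsewhere.

**Step 3.** Set $x_{k+1}=P_V(x_k-\chi_kg_k)$.

**Output:** $\bar x_N=\frac1N\sum_{k=1}^Nx_k$.

---

**Remark 3.1.** This is the diagonal AdaGrad rule of [12, 13], centered at $g_0$, and Lemma 3.1 is its standard estimate. That estimate alone gives no convergence: if the functions $g_k-g_0$ have disjoint supports, then $\|S_N\|_1$ can grow like $N$. The new ingredient is Lemma 3.2, which rules this out.

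**Lemma 3.1.** *For every $u\in V$, we have $\sum_{k=1}^N\langle g_k,x_k-u\rangle\le3\|S_N\|_1$.*

*Proof.* We argue pointwise. The projection inequality gives

$$g_k(x_{k+1}-u)\le\tfrac12S_k\big[(x_k-u)^2-(x_{k+1}-u)^2-(x_k-x_{k+1})^2\big].$$

This also holds where $S_k=0$, because there $g_k=g_0$ and $x_{k+1}=x_1$. From $(g_k-g_0)^2\le2S_k(S_k-S_{k-1})$ we obtain

$$(g_k-g_0)(x_k-x_{k+1})\le S_k-S_{k-1}+\tfrac12S_k(x_k-x_{k+1})^2 .$$

Moreover, $\sum_kg_0(x_k-x_{k+1})=g_0(x_1-x_{N+1})\le0$. Adding these relations and summing by parts yields

$$\sum_kg_k(x_k-u)\le S_N+\tfrac12\sum_k(S_k-S_{k-1})(x_k-u)^2\le3S_N .$$

Integration finishes the proof. □

Put $Dx=Mx-M0$. For points $x_1,\dots,x_m$ with mean $\bar x$, define

$$\mathcal V(x_1,\dots,x_m)=\frac1m\sum_i\langle Mx_i,x_i-\bar x\rangle=\frac1{2m^2}\sum_{i,j}\langle Mx_i-Mx_j,x_i-x_j\rangle\ge0.\tag{3.1}$$

**Lemma 3.2.** *Let $M\in\mathscr M_\infty(\omega)$, let $J\ge1$ be an integer, and let $m=4^J$. For all $x_1,\dots,x_m\in V$ and all $r\ge1$,*

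$$\frac1m\Big\|\max_i|Dx_i|\Big\|_1\le\frac1r\,\mathcal V(x_1,\dots,x_m)+55\,r\,\omega(1/J).$$

*Proof.* We test monotonicity at a random perturbation of $\bar x$.

Partition $(0,1)$ into measurable sets $B_i$ such that the maximum is attained at the index $i$ on $B_i$. Put $h_i=\mathbf 1_{B_i}\operatorname{sign}(Dx_i)$, so that $\sum_i\langle Dx_i,h_i\rangle=\|\max_i|Dx_i|\|_1$.

Let $\ell,\ell_1,\dots,\ell_m$ be independent random variables with values in $\{0,\dots,J\}$ and common law $\mathbb P(\ell\ge j)=2^{-j}$. Write $\pi_j=\mathbb P(\ell=j)$. Then $\pi_j=2^{-j-1}$ for $j<J$, $\pi_J=2^{-J}$, and $\mathbb E\ell\le1$. Define

$$\xi=\frac rJ\sum_i\ell_ih_i,\qquad y=\bar x+\xi,\qquad w_i=\frac{2^J}m\mathbf 1_{\{\ell_i=J\}},\qquad Z=\sum_iw_i(\bar x-x_i).$$

Set $\varpi=\omega(1/J)$ and $A=\omega(1+r)$. Then $\|Dy\|_1\le A$ for all values of the $\ell_i$. By (2.1) and $2^{-J/2}\le2/J$,

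$$\omega(r/J)\le r\varpi,\qquad\omega(1)/J\le\varpi,\qquad A/J\le2r\varpi,\qquad2^{-J/2}A\le4r\varpi.\tag{3.2}$$

The rest of the proof consists of four claims.

**Claim 1.**

$$\frac rm\Big\|\max_i|Dx_i|\Big\|_1\le\mathcal V+\mathbb E\big\langle|Dy|,|\xi|\big\rangle+\mathbb E\big\langle|Dy|,\min\{|Z|,2\}\big\rangle+13r^2\varpi .$$

Put $W=\sum_iw_i$. Monotonicity gives

$$\sum_iw_i\langle Dx_i,y-x_i\rangle\le\langle Dy,W\xi+Z\rangle .$$

We have $\mathbb E[\xi\mid\ell_i=J]=rh_i+(r\,\mathbb E\ell/J)\sum_{k\ne i}h_k$ and $\|Dx_i\|_1\le\omega(1)$. Hence the expectation of the left side is at least

$$-\mathcal V+\frac rm\sum_i\langle Dx_i,h_i\rangle-r\varpi .$$

On the right side, $|\xi|\le r$ and $|Z|\le2W$, so

$$|W\xi+Z|\le|\xi|+\min\{|Z|,2\}+(r+2)|W-1|.$$

The variable $W$ has mean $1$ and variance at most $2^J/m=2^{-J}$. The last term therefore contributes at most $(r+2)2^{-J/2}A\le12r^2\varpi$. This proves Claim 1.

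For $e\in\{0,1\}$, partition $\{0,\dots,J\}$ into the pairs $\{j-1,j\}$ with $1\le j\le J$ and $j\equiv e\pmod2$, together with the remaining singletons. Let $\mathcal F_e$ be the $\sigma$-field generated by the classes containing $\ell_1,\dots,\ell_m$. Let $y^e$ be obtained from $y$ by replacing each $\ell_i$ with the least element of its class.

The point $y^e$ is $\mathcal F_e$-measurable. Since the $h_i$ have disjoint supports, $\|y-y^e\|_\infty\le r/J$. Thus every random function $\Phi$ with $|\Phi|\le2$ satisfies

$$\mathbb E\big\langle|Dy|,\Phi\big\rangle\le2r\varpi+\mathbb E\big\langle|Dy^e|,\mathbb E[\Phi\mid\mathcal F_e]\big\rangle.\tag{3.3}$$

**Claim 2.** Let $f:\{0,\dots,J\}\to\mathbb R$ satisfy $\mathbb Ef(\ell)=0$, and put $c_j=\sum_{k\ge j}\pi_kf(k)$. Then $f=f^0+f^1$, where

$$\mathbb E[f^e(\ell_i)\mid\mathcal F_e]=0,\qquad|f^e(k)|\le\max\{|c_k|,|c_{k+1}|\}/\pi_k .$$

Indeed, $c_0=c_{J+1}=0$, and we may take

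$$f^e=\sum_{1\le j\le J,\ j\equiv e}c_j\Big(\frac{\mathbf 1_{\{j\}}}{\pi_j}-\frac{\mathbf 1_{\{j-1\}}}{\pi_{j-1}}\Big).$$

**Claim 3.** $\mathbb E\langle|Dy|,|\xi|\rangle\le6r^2\varpi$.

Apply Claim 2 to $f(k)=(k-\mathbb E\ell)/J$. Here $|f|\le1$, so $|c_j|\le2^{-j}$ and $|f^e|\le2$. The functions $\Phi^e=\sum_if^e(\ell_i)|h_i|$ satisfy

$$|\Phi^e|\le2,\qquad\mathbb E[\Phi^e\mid\mathcal F_e]=0,\qquad|\xi|\le r\Phi^0+r\Phi^1+r/J .$$

By (3.3) and (3.2), the expectation is at most $4r^2\varpi+rA/J\le6r^2\varpi$.

**Claim 4.** $\mathbb E\langle|Dy|,\min\{|Z|,2\}\rangle\le36r\varpi$.

Apply Claim 2 to $f(k)=2^J\mathbf 1_{\{k=J\}}-1$. Here $|c_j|\le1$, so

$$\mathbb Ef^e(\ell)^2\le\sum_k\pi_k^{-1}\le3\cdot2^J .$$

Since $\sum_i(\bar x-x_i)=0$, we have $Z=Z^0+Z^1$, where $Z^e=\frac1m\sum_if^e(\ell_i)(\bar x-x_i)$. Given $\mathcal F_e$, the variables $f^e(\ell_i)$ are independent and centered. Therefore, for almost every $t$,

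$$\mathbb E\big[|Z^e(t)|\mid\mathcal F_e\big]\le Q_e:=\frac2m\Big(\sum_i\mathbb E[f^e(\ell_i)^2\mid\mathcal F_e]\Big)^{1/2}.$$

The variable $Q_e$ does not depend on $t$, and $\mathbb EQ_e\le(12\cdot2^J/m)^{1/2}\le4\cdot2^{-J/2}$. Using (3.3) with $\Phi=\min\{|Z^e|,2\}$, we get

$$\mathbb E\big\langle|Dy|,\min\{|Z^e|,2\}\big\rangle\le2r\varpi+A\,\mathbb EQ_e\le18r\varpi .$$

Summing over $e$ proves Claim 4.

Inserting Claims 3 and 4 into Claim 1 and dividing by $r$ proves the lemma. □

**Remark 3.2.** For linear $D$, Grothendieck's inequality in its lattice form [14, Theorem 1.f.14] bounds $\|(\sum_i|Dx_i|^2)^{1/2}\|_1$ by a multiple of $\sqrt m$. Lemma 3.2 replaces linearity by monotonicity. The principle behind (3.3), that a stable selection cannot correlate with independent noise, is familiar from adaptive data analysis [15].

**Theorem 3.1.** *Let $M\in\mathscr M_\infty(\omega)$, and suppose that all evaluations have $L^1$ error at most $\delta$. For every $N\ge2$, the output of Algorithm 3.1 satisfies*

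$$\operatorname{Gap}(\bar x_N)\le C\,\omega(1/\log N)+16\delta .$$

*Proof.* Put

$$\mathcal R=\sup_{u\in V}\frac1N\sum_k\langle Mx_k,x_k-u\rangle,\qquad\Sigma=\frac1N\Big\|\Big(\sum_k|Dx_k|^2\Big)^{1/2}\Big\|_1 .$$

Monotonicity gives $\operatorname{Gap}(\bar x_N)\le\mathcal R$. The choice $u=\bar x_N$ gives $\mathcal V(x_1,\dots,x_N)\le\mathcal R$. Since $\|S_N\|_1/N\le\Sigma+2\delta$, Lemma 3.1 yields

$$\mathcal R\le3\|S_N\|_1/N+2\delta\le3\Sigma+8\delta.\tag{3.4}$$

For $N<16$ the theorem follows from $\Sigma\le\omega(1)$ and (2.1).

For $N\ge16$, take $J=\lfloor\frac14\log_2N\rfloor$ and $m=4^J$, and sample $k_1,\dots,k_m$ as in Lemma 2.2. By (3.1),

$$\mathbb E\,\mathcal V(x_{k_1},\dots,x_{k_m})=(1-1/m)\,\mathcal V(x_1,\dots,x_N)\le\mathcal R .$$

Apply Lemma 2.2 at each $t$, integrate, and apply Lemma 3.2 to each sample. This gives

$$\Sigma\le9\big(\mathcal R/r+55r\,\omega(1/J)\big).$$

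With $r=54$, inequality (3.4) becomes $\mathcal R\le\frac12\mathcal R+C\omega(1/J)+8\delta$. Since $1/J\le8/\log N$, the theorem follows from (2.1). □

### 3.2. A nonlinear Volterra operator

Fix an integer $T\ge8$ and numbers $\theta\in(0,\frac12]$ and $\gamma\ge0$ with $\theta+\gamma T\le1$. Put

$$\alpha=\frac1{\log T},\qquad q=1+\alpha,\qquad\beta=\frac{1-\alpha}{1+\alpha},\qquad K=40\log T\,\log\frac1\theta .$$

Let $\Delta$ be the probability simplex in $\mathbb R^T$. Norms and inner products on $\mathbb R^T$ are unweighted. For $\lambda\in\Delta$ define

$$\Lambda_i=\sum_{j\ge i}\lambda_j,\qquad H_i=\theta^q+\sum_{j\ge i}\lambda_j^q,$$

$$\psi_i(\lambda)=\lambda_i^\alpha H_i^\beta,\qquad\Psi_i(\lambda)=\psi_i(\lambda)-2\Lambda_{i+1}+\gamma i,$$

where empty sums are zero. Since $\lambda_i\le H_i^{1/q}$ and $\alpha/q+\beta=1/q$,

$$0\le\psi_i(\lambda)\le H_i^{1/q}\le\theta+\Lambda_i.\tag{3.5}$$

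**Remark 3.3.** The formula for $\psi_i$ is that of the gradient of $\frac12\|\lambda\|_q^2$, with the full norm replaced by a regularized norm of the tail. This change gives (3.5). It destroys the gradient structure, but strong monotonicity survives, as the next lemma shows.

**Lemma 3.3.** *For all $\lambda,\mu\in\Delta$,*

$$\langle\Psi(\lambda)-\Psi(\mu),\lambda-\mu\rangle\ge K^{-1}\|\lambda-\mu\|_1^2 .$$

*Proof.* By integration along segments and continuity, it suffices to prove $\langle\Psi'(\lambda)\zeta,\zeta\rangle\ge K^{-1}\|\zeta\|_1^2$ when all $\lambda_i>0$ and $\sum_i\zeta_i=0$.

The linear Volterra term contributes $-2\sum_{i<j}\zeta_i\zeta_j=\sum_i\zeta_i^2\ge0$.

For $\psi$, put $Y_i=\sum_{j\ge i}\lambda_j^\alpha\zeta_j$ and $r_i=\lambda_i^q/H_i$. Differentiation gives

$$\langle\psi'(\lambda)\zeta,\zeta\rangle=\alpha\sum_ir_i^{-\beta}\zeta_i^2+q\beta\sum_iH_i^{\beta-1}(Y_i-Y_{i+1})Y_i .$$

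We have $(Y_i-Y_{i+1})Y_i\ge\frac12(Y_i^2-Y_{i+1}^2)$ and $Y_{T+1}=0$. The weights $H_i^{\beta-1}$ are positive and nondecreasing in $i$. Summation by parts shows that the second sum is nonnegative. By the Cauchy–Schwarz inequality,

$$\langle\Psi'(\lambda)\zeta,\zeta\rangle\ge\alpha\|\zeta\|_1^2\Big/\sum_ir_i^\beta .$$

Since $q\le3/2$ and $1+\theta\le1/\theta$,

$$\sum_ir_i=\sum_i\Big(1-\frac{H_{i+1}}{H_i}\Big)\le\log\frac{H_1}{H_{T+1}}\le q\log\frac{1+\theta}\theta\le3\log\frac1\theta .$$

Considering the cases $r_i\ge1/T$ and $r_i<1/T$ gives $r_i^\beta\le T^{1-\beta}(r_i+1/T)$. Also $T^{1-\beta}\le T^{2\alpha}=\mathrm e^2$. Hence

$$\sum_ir_i^\beta\le\mathrm e^2\Big(1+3\log\frac1\theta\Big)\le40\log\frac1\theta,$$

and the lemma follows. □

For $v\in\mathbb R^T$, let $G(v)$ be the solution $\lambda\in\Delta$ of

$$\langle\Psi(\lambda)-v,\mu-\lambda\rangle\ge0,\qquad\forall\mu\in\Delta .$$

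It exists because $\Psi$ is continuous and $\Delta$ is compact and convex. It is unique by Lemma 3.3. It is characterized by

$$\lambda_s>0\ \Longrightarrow\ \Psi_s(\lambda)-v_s\le\Psi_i(\lambda)-v_i\quad\text{for all }i.\tag{3.6}$$

Adding the defining inequalities for $v$ and $v'$ gives

$$\langle G(v)-G(v'),v-v'\rangle\ge K^{-1}\|G(v)-G(v')\|_1^2.\tag{3.7}$$

In particular, $G$ is monotone and

$$\|G(v)-G(v')\|_1\le\min\{2,K\|v-v'\|_\infty\}.\tag{3.8}$$

**Lemma 3.4.** *Put $w=\lceil\log_2(1/\theta)\rceil+1$. Let $\lambda=G(v)$, and let $n\ge0$ be an integer.*

(i) *If $\gamma=4\theta$ and $|v_i|\le\theta$ for all $i>n$, then $\lambda_i=0$ for all $i>n+w$.*

(ii) *If $\gamma=0$ and $v_i=0$ for all $i>n$, then $\sum_{i>n+w}\lambda_i\le2\theta$.*

(iii) *$G(-8,\dots,-8,-4)=(0,\dots,0,1)$.*

*Proof.* Let $s$ be the last index with $\lambda_s>0$. For $i<s$, relations (3.5) and (3.6) give

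$$\theta+\Lambda_i\ge\psi_i(\lambda)\ge2\Lambda_{i+1}+\gamma(s-i)+v_i-v_s.\tag{3.9}$$

(i) We may assume $s>n$. For $n<i<s$, (3.9) gives $\Lambda_i+\theta\ge2(\Lambda_{i+1}+\theta)$. Hence

$$2>\Lambda_{n+1}+\theta\ge2^{s-n-1}\theta .$$

Thus $s-n<2+\log_2(1/\theta)$, which implies $s\le n+w$.

(ii) Now $\Lambda_{i+1}-\theta\le\frac12(\Lambda_i-\theta)$ for every $i>n$. This follows from (3.9) when $i<s$, and from $\Lambda_{i+1}=0$ otherwise. Therefore $\Lambda_{n+w+1}\le\theta+2^{-w}\le2\theta$.

(iii) At $(0,\dots,0,1)$ we have $\Psi_i\ge-2$ for $i<T$, and $\Psi_T\le1+\theta+\gamma T\le2$. So $\Psi_T+4\le6\le\Psi_i+8$, and (3.6) holds. □

### 3.3. Lower bounds for arbitrary methods

Hidden signs and the offsets $\gamma i$ go back to Nemirovsky and Yudin [16]. Guzmán and Nemirovski [6] combined them with smoothing by a norm of logarithmic exponent. In that approach each offset must exceed the smoothing radius, so the Lipschitz constant grows at least linearly with $T$. For $G$ it is $O(\log^2T)$ when $\theta$ is of order $1/T$.

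**Theorem 3.2.** *Let $\omega$ be a modulus and let $N\ge3$.*

(i) *With exact evaluations,*

$$E_N^\infty(\omega,0)\ge c\,\omega\Big(\frac1{\log^2N}\Big),\qquad E_N^p(\omega,0)\ge c\,\frac{N^{-1/p}\omega(N^{-1/p})}{\log^3N}\quad(2\le p<\infty).$$

(ii) *If $b\in(0,1]$ and $\delta=b\,\omega(1/\log N)$, then $E_N^\infty(\omega,\delta)\ge c_b\,\omega(1/\log N)$.*

(iii) *For every $R\ge1$, the bounds in (i) also hold for the worst-case expected error of randomized methods whose evaluation points satisfy $\|x_k\|_\infty\le R$.*

*Proof.* For (i) and (iii) choose

$$T=16N\lceil\log_2N\rceil,\qquad\theta=\frac1{5T},\qquad\gamma=4\theta .$$

Then $\theta+\gamma T\le1$, $w\le11\lceil\log_2N\rceil$ and $K\le C\log^2N$.

For (ii) choose $\theta=b/2$, $\gamma=0$ and $T=8Nw$. Then $\log N\le K\le C_b\log N$. In all cases $T>Nw$.

Split $(0,1)$ into equal intervals $I_1,\dots,I_T$. Let $\sigma_i$ take the values $\pm1$ on $I_i$ and vanish elsewhere. Put $a_i=T\sigma_i$, so that $\|a_i\|_{p'}=T^{1/p}$, with $T^{1/\infty}=1$. Define

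$$\rho=\frac1{4KT^{1/p}},\qquad\kappa=\frac{\omega(\rho)}{2T^{1/p}},$$

$$v_i(x)=8\langle a_i,x\rangle,\qquad Mx=\kappa\sum_{i=1}^TG_i(v(x))\,a_i.\tag{3.10}$$

**Claim 1.** For every choice of the $\sigma_i$, we have $M\in\mathscr M_p(\omega)$.

Monotonicity follows from (3.7). With $s=\|x-y\|_p$, Hölder's inequality gives $\|v(x)-v(y)\|_\infty\le8T^{1/p}s$. By (3.8) and (2.1),

$$\|Mx-My\|_{p'}\le\kappa T^{1/p}\min\{2,8KT^{1/p}s\}=\omega(\rho)\min\{1,s/\rho\}\le\omega(s).$$

**Claim 2.** For every $x\in V$, we have $\operatorname{Gap}(x)\ge\kappa\big(\frac12+\langle a_T,x\rangle\big)$.

Take $u=-\sum_{i<T}\sigma_i-\frac12\sigma_T\in V$. Lemma 3.4(iii) gives $Mu=\kappa a_T$, and $\langle a_T,u\rangle=-\frac12$.

**Claim 3.** Assertions (i) and (ii) hold.

We choose the $\sigma_i$ while the method runs. When it asks for $x_k$, the functions with $i\le(k-1)w$ have already been fixed. By Lemma 2.1, choose those with $(k-1)w<i\le kw$ orthogonal to $x_1,\dots,x_k$. Put $v_i^k=v_i(x_k)$ for $i\le kw$ and $v_i^k=0$ otherwise. Return

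$$g_k=\kappa\sum_{i\le kw}G_i(v^k)\,a_i.\tag{3.11}$$

After the output $x_{N+1}$ is announced, choose all remaining $\sigma_i$, including $\sigma_T$, orthogonal to $x_1,\dots,x_{N+1}$.

For the resulting operator, $v(x_k)=v^k$, and its coordinates beyond $(k-1)w$ vanish. In case (i), Lemma 3.4(i) gives $g_k=Mx_k$. In case (ii), Lemma 3.4(ii) gives

$$\|g_k-Mx_k\|_1\le2\theta\kappa=\theta\,\omega(\rho)\le\delta .$$

The answers are therefore admissible, and Claim 2 gives

$$\operatorname{Gap}(x_{N+1})\ge\frac\kappa2=\frac1{4T^{1/p}}\,\omega\Big(\frac1{4KT^{1/p}}\Big).$$

For $p=\infty$, the stated bounds follow from the estimates on $K$ and (2.1). For $p<\infty$, the last expression is at least

$$\frac{(N/T)^{2/p}}{16K}\,N^{-1/p}\omega(N^{-1/p}),$$

and $(N/T)^{2/p}\ge N/T\ge c/\log N$.

**Claim 4.** Assertion (iii) holds.

Split each $I_i$ into $n$ equal cells, and let $\sigma_i$ take independent uniform signs on them. For fixed $x$ with $\|x\|_\infty\le R$, we have $\mathbb E\langle a_i,x\rangle^2\le R^2/n$.

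Run the method with the answers (3.11). Then $x_k$ is independent of the $\sigma_i$ with $i>(k-1)w$. Take $n\ge128(N+1)TR^2/\theta^2$. By Chebyshev's inequality and a union bound, with probability at least $\frac12$,

$$|v_i(x_k)|\le\theta\qquad\text{for all }k\le N+1\text{ and }i>(k-1)w .$$

On this event, Lemma 3.4(i) shows that $G(v^k)$ and $G(v(x_k))$ are both supported on the first $kw$ coordinates. There $v^k$ and $v(x_k)$ agree, so (3.7) gives $G(v^k)=G(v(x_k))$. The run thus coincides with the run on $M$, and Claim 2 gives an error of at least $\kappa/4$.

The expected error is therefore at least $\kappa/8$. Some fixed choice of signs attains this bound. □

**Remark 3.4.** The operator (3.10) extends to a monotone, Lipschitz and sequentially weakly continuous map on $L^2$. The argument of Claim 3 also allows evaluation points in $L^2$. Hence the lower bound covers the four algorithms of [1], with any feasible output and with each line search trial counted as an evaluation. No choice of inertia or step size can beat it.

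### 3.4. The resulting complexity estimates

**Theorem 3.3.** *Let $\omega$ be a modulus and let $N\ge3$.*

(i) *With exact evaluations,*

$$c\,\omega(1/\log^2N)\le E_N^\infty(\omega,0)\le C\,\omega(1/\log N).$$

(ii) *If $b\in(0,1]$ and $\delta=b\,\omega(1/\log N)$, then*

$$c_b\,\omega(1/\log N)\le E_N^\infty(\omega,\delta)\le C\,\omega(1/\log N).$$

(iii) *For $2\le p<\infty$,*

$$c\,\frac{N^{-1/p}\omega(N^{-1/p})}{\log^3N}\le E_N^p(\omega,0)\le C_p\,N^{-1/p}\omega(N^{-1/p}).$$

*Proof.* Theorem 3.2 gives the lower bounds. Theorem 3.1 with $N-1$ iterations gives the upper bounds in (i) and (ii). The upper bound in (iii) is a routine application of Nemirovski's mirror-prox method [2], which we include for completeness.

Let $B$ be the Bregman distance of $\frac1p\|\cdot\|_p^p$. Then $B(u,x)\ge\mu\|u-x\|_p^p$ with $\mu=2^{2-p}/p$, and $B(u,0)\le1/p$ on $V$. Put

$$n=\lfloor N/2\rfloor,\qquad\tau=n^{-1/p},\qquad\chi=\frac{\mu}{n\tau\omega(\tau)} .$$

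Starting from $x_1=0$, compute by pointwise minimization

$$y_k=\operatorname*{argmin}_{y\in V}\{\chi\langle Mx_k,y\rangle+B(y,x_k)\},\qquad x_{k+1}=\operatorname*{argmin}_{y\in V}\{\chi\langle My_k,y\rangle+B(y,x_k)\}.$$

For $u\in V$, the two optimality conditions give

$$\begin{aligned}\chi\langle My_k,y_k-u\rangle\le{}&B(u,x_k)-B(u,x_{k+1})\\&+\chi\langle My_k-Mx_k,y_k-x_{k+1}\rangle-B(y_k,x_k)-B(x_{k+1},y_k).\end{aligned}$$

Let $s=\max\{\|y_k-x_k\|_p,\|x_{k+1}-y_k\|_p\}$. By (2.1) and $p\ge2$, we have $s\omega(s)\le\tau\omega(\tau)\big(1+(s/\tau)^p\big)$. The second line is therefore at most $\chi s\omega(s)-\mu s^p\le\mu/n$. Summing over $k$ and using monotonicity gives

$$\operatorname{Gap}\Big(\frac1n\sum_ky_k\Big)\le\frac{1/p+\mu}{n\chi}=(2^{p-2}+1)\,\tau\omega(\tau).$$

The bound follows from (2.1). □

For $\omega(s)=Ls$ and small $\varepsilon/L$, the number of evaluations needed to reach error $\varepsilon$ is as follows.

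| Norms | Evaluation error | Number of evaluations |
|---|---|---|
| $L^p\to L^{p'}$, $2\le p<\infty$ | $0$ | $(L/\varepsilon)^{p/2}$, up to logarithmic factors |
| $L^\infty\to L^1$ | $0$ | between $\exp(c\sqrt{L/\varepsilon})$ and $\exp(CL/\varepsilon)$ |
| $L^\infty\to L^1$ | $\varepsilon/32$ | $\exp(\Theta(L/\varepsilon))$ |

For the lower bound in the last row, apply Theorem 3.2(ii) with a sufficiently small absolute $b$. In its proof the evaluation error is at most $b\kappa$, while the gap is at least $\kappa/2$.

## 4. Applications to optimal control problems

The feasible set in [1, Section 5] consists of vector controls with constant bounds on each component. Concatenating the components and rescaling turns it into $V$. The corresponding change of the operator preserves monotonicity and alters the modulus only by constants.

In computations the controls are piecewise constant. Theorem 3.1 then gives a guarantee that does not depend on the number or the sizes of the cells.

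**Corollary 4.1.** *Let $M\in\mathscr M_\infty(\omega)$ and $N\ge2$. Let $\Pi$ denote averaging over the cells of any finite mesh.*

(i) *If Algorithm 3.1 is run with the values $\Pi Mx$, its iterates are piecewise constant and*

$$\sup_{u\in\Pi V}\langle Mu,\bar x_N-u\rangle\le C\,\omega(1/\log N).$$

(ii) *If it is run with piecewise constant approximations of $Mx$ that have $L^1$ error at most $\delta$, then the gap of the continuous problem is at most $C\,\omega(1/\log N)+16\delta$.*

*Proof.* The map $\Pi$ is symmetric for $\langle\cdot,\cdot\rangle$ and is a contraction in both $L^1$ and $L^\infty$. Hence $\Pi M\Pi\in\mathscr M_\infty(\omega)$. The pointwise operations of the algorithm preserve piecewise constant functions. Apply Theorem 3.1 to $\Pi M\Pi$ for (i), and to $M$ for (ii). □

The next example shows that the larger classes contain operators excluded by the Hilbert space assumptions.

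**Example 4.1.** Let $4<p<\infty$ and $f\in L^\infty$. For a control $x$, let $z_x$ solve $\dot z=x$ with $z(0)=0$. Put

$$Mx=z_x+f+\|x\|_p^{2-p}|x|^{p-2}x,$$

where the last term is $0$ at $x=0$. The Volterra map $x\mapsto z_x$ is monotone. The last term is the gradient of the control cost $\frac12\|x\|_p^2$, and it is $(p-1)$-Lipschitz from $L^p$ to $L^{p'}$ [17]. Thus $M\in\mathscr M_p(\omega)$ with $\omega(s)=ps$.

For $x=\mathbf 1_A$, the last term has $L^2$ norm $|A|^{2/p-1/2}$, which is unbounded as $|A|\to0$. So $M$ is not uniformly continuous on $V$ in the $L^2$ norm, and the theorems of [1] do not apply.

**Remark 4.1.** Suppose that $M$ is the gradient of a convex cost and is $L$-Lipschitz from $L^\infty$ to $L^1$. The conditional gradient method reaches cost error $\varepsilon$, and hence dual gap $\varepsilon$, in $O(L/\varepsilon)$ evaluations [5]. By Theorem 3.2, no polynomial bound of this kind holds for all monotone operators with the same Lipschitz constant. Treating a convex control problem only as a monotone variational inequality therefore discards structure that is needed for a polynomial guarantee in these norms.

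## 5. Conclusions

For operators that are monotone on $L^\infty$, uniform continuity from $L^\infty$ to $L^1$ suffices for a self-adaptive single projection method to have a mesh-independent rate on a box. That rate is logarithmic, and no deterministic method has a polynomial rate, even in the Lipschitz case. For finite $p\ge2$, the mirror-prox rate is optimal up to logarithmic factors. These results concern the dual gap rather than convergence in norm, and the constants have not been optimized.

Two questions remain open. With exact evaluations and $p=\infty$, we have not closed the gap between $\omega(1/\log^2N)$ and $\omega(1/\log N)$. Also, the proof of Theorem 3.1 uses (C1) and (C2) on the enlarged box $55V$, although the algorithm evaluates $M$ only in $V$. We do not know whether the same rate holds when these conditions are assumed only on $V$.

## References

[1] B. Tan, S. Li, X. Qin, Self-adaptive inertial single projection methods for variational inequalities involving non-Lipschitz and Lipschitz operators with their applications to optimal control problems, Appl. Numer. Math. (2021), doi:10.1016/j.apnum.2021.07.022.

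[2] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim. 15 (2004) 229–251.

[3] Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Math. Program. 185 (2021) 1–35.

[4] A. Chakraborty, A. Rodomanov, S.U. Stich, A. Nedić, Universal extra-gradient method for stochastic variational inequalities, arXiv:2611.29407 (2026).

[5] M. Jaggi, Revisiting Frank–Wolfe: projection-free sparse convex optimization, Proc. ICML, 2013.

[6] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015) 1–14.

[7] J. Sherman, Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow, Proc. STOC, 2017.

[8] A. Ene, H.L. Nguyen, Adaptive and universal algorithms for variational inequalities with optimal convergence, Proc. AAAI, 2022.

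[9] M. Hough, Convergence of the Frank–Wolfe algorithm for monotone variational inequalities, arXiv:2603.12104 (2026).

[10] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh, The complexity of convex optimization with mismatched geometry, arXiv:2609.32910 (2026).

[11] C.R. Hobby, J.R. Rice, A moment problem in $L_1$ approximation, Proc. Amer. Math. Soc. 16 (1965) 665–670.

[12] J. Duchi, E. Hazan, Y. Singer, Adaptive subgradient methods for online learning and stochastic optimization, J. Mach. Learn. Res. 12 (2011) 2121–2159.

[13] H.B. McMahan, M. Streeter, Adaptive bound optimization for online convex optimization, Proc. COLT, 2010.

[14] J. Lindenstrauss, L. Tzafriri, Classical Banach Spaces II, Springer, Berlin, 1979.

[15] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman, Algorithmic stability for adaptive data analysis, Proc. STOC, 2016.

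[16] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[17] K. Ball, E.A. Carlen, E.H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, Invent. Math. 115 (1994) 463–482.
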